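\documentclass[pra,onecolumn,notitlepage]{revtex4-1}

\usepackage{amssymb,amsmath,amsthm,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Convergence of Belief Propagation and the trivial simple update\\
on well-conditioned tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Alkabetz and Arad showed that every fixed point of the trivial simple update on a PEPS gives the same local density matrices as some fixed point of Belief Propagation (BP). We show that for well-conditioned PEPS there is only one fixed point, and that both algorithms converge to it. Suppose that the local tensors are injective, with squared singular values in $[1-\eps,1]$. Uniqueness and the convergence of BP were known for $\eps<1/(2\Delta-1)$, where $\Delta$ is the maximal degree. We prove them for $\eps<1/2$, and we prove the convergence of the trivial simple update for $\eps\le1/4$, for all degrees and bond dimensions. For $\Delta=3$ the worst-case threshold for all of these properties is exactly $\eps=4/5$, and for $\Delta=4$ it lies between $8/11$ and $4/5$. The bounds for a given degree only require the tensors to be well conditioned on product vectors, so they also cover a class of non-injective PEPS.
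\end{abstract}

\maketitle

\section{Introduction}

A tensor network on a tree has a canonical form, built from Schmidt decompositions, in which local expectation values can be read off from a few tensors. A graphical model on a tree has a similar property: its marginals can be read off from the messages of the Belief Propagation (BP) algorithm~\cite{Pearl}. Both constructions are also used as approximations on graphs with loops. For projected entangled pair states (PEPS), the first leads to the quasi-canonical form, which underlies the simple-update (SU) method~\cite{Jiang}. This form is computed by running SU with identity gates~\cite{Kalis,Ran}, a procedure known as the trivial SU. The second leads to BP with matrix-valued messages, which is now a standard simulation tool~\cite{Eagle,Review}.

Alkabetz and Arad~\cite{AA} connected the two. They proved that every fixed point of the trivial SU corresponds to a BP fixed point with the same local reduced density matrices (RDMs). Tindall and Fishman~\cite{TF} gave the converse construction, which turns positive definite fixed-point messages into a quasi-canonical form, and noted that an SU step is closely related to a BP update. These results do not imply that the two algorithms return the same answer. On a graph with loops the iterations may fail to converge, or may reach different fixed points from different initial data (see, e.g., Ref.~\cite{PG}).

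The strongest guarantee we know of is due to Midha, Zhang, Malz, Abanin and Gopalakrishnan~\cite{Midha}. They consider $\eps$-injective PEPS, whose tensors, viewed as maps from the virtual to the physical space, satisfy $(1-\eps)\Id\le T^\dagger T\le\Id$. They prove that a BP fixed point exists for $\eps<1$, and that it is unique and attracts the BP iterations for
\begin{align}\label{eq:old}
  \eps<\frac{1}{2\Delta-1},
\end{align}
where $\Delta$ is the maximal degree. The familiar criteria for graphical models~\cite{Ihler,MK} likewise lose a factor proportional to $\Delta$ in the worst case, because they add up the influences of the incoming messages one by one.

In this paper we show that the threshold does not decay with the degree, and we find it exactly for $\Delta=3$. On every graph, $\eps<1/2$ implies that the BP fixed point and the quasi-canonical form are unique and that BP converges. If $\eps\le1/4$, sweeps of the trivial SU converge as well, in any order of the edges. On graphs of maximal degree three, such as the honeycomb and heavy-hex lattices, all of this holds for $\eps<4/5$, compared with $1/5$ in Eq.~\eqref{eq:old}, and it can fail for every $\eps>4/5$. On the square lattice we obtain $8/11$, compared with $1/7$.

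Our hypotheses are in fact weaker than $\eps$-injectivity. They are gauge invariant and allow arbitrary bond spectra, and the bounds for a given degree involve only product vectors. For Gaussian random PEPS of bounded degree, a physical dimension linear in the bond dimension and logarithmic in the system size is then enough. Along the way we show that, for every nonzero PEPS, the trivial SU and a suitably scheduled BP give the same RDMs after every step.

\section{BP on a tensor network}

Let $G=(V,E)$ be a finite simple graph without isolated vertices, and let $N_a$ be the set of neighbors of $a$. A PEPS assigns to every vertex a linear map $T_a:\bigotimes_{b\in N_a}\mathbb{C}^D\to\mathbb{C}^d$. The state $\ket{\psi}$ is obtained by contracting the two virtual legs of every edge. The dimensions may vary over the graph.

A message $m_{a\to b}$ is a nonzero positive semi-definite $D\times D$ matrix. In matrix notation, the BP update of Ref.~\cite{AA} is
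\begin{align}\label{eq:BP}
  m_{a\to b}^{T}\;\leftarrow\;\Tr_{N_a\setminus b}
  \Big[T_a^\dagger T_a\bigotimes_{c\in N_a\setminus b}m_{c\to a}\Big],
\end{align}
where the identity on leg $b$ is implicit. \emph{Parallel BP} updates all messages at once. A step of \emph{edge BP} updates the two messages of one edge; neither of these two updates depends on the other. A \emph{sweep} is a sequence of steps that visits each edge once. The order is arbitrary and may change from sweep to sweep. We identify messages that differ by a positive factor, and fixed points are understood in this sense.

Given messages, the RDM of a vertex, or of two adjacent vertices, is the normalized version of
\begin{align}\label{eq:RDM}
  R_\tau=T_\tau\Big(\bigotimes m_{\rm in}\Big)T_\tau^\dagger .
\end{align}
Here $T_\tau$ is the contraction of the tensors of the region $\tau$, and the product runs over the messages that enter $\tau$. Throughout the paper, ``RDM'' refers to this estimate and not to the exact marginal of $\ket\psi$.

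A gauge transformation on the edge $ab$ replaces $T_a$ by $T_ag$ and $T_b$ by $T_b(g^{-1})^T$, where the invertible matrices act on the legs of that edge. The updates and the RDMs are preserved if the messages are transformed by
\begin{align}\label{eq:gauge}
  m_{a\to b}^T\mapsto g^\dagger m_{a\to b}^Tg,\qquad
  m_{b\to a}\mapsto g^{-1}m_{b\to a}(g^{-1})^\dagger .
\end{align}
Two PEPS are \emph{equivalent} if they differ by gauge transformations and by nonzero scalar factors in the tensors.

Let $0\le\eps<1$. We call a PEPS \emph{$\eps$-conditioned} if for every vertex $a$ there is a product $P_a=\bigotimes_{b\in N_a}P_{ab}$ of positive definite matrices such that
\begin{align}\label{eq:cond}
  (1-\eps)\ev{v}{P_a}\le\norm{T_av}^2\le\ev{v}{P_a}
\end{align}
for all virtual vectors $v$. We call it \emph{weakly $\eps$-conditioned} if Eq.~\eqref{eq:cond} holds for all product vectors $v=\bigotimes_bv_b$. Both properties are invariant under equivalence. Taking $P_a=\Id$ shows that
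\[
  \eps\text{-injective}\ \Longrightarrow\ \eps\text{-conditioned}
  \ \Longrightarrow\ \text{weakly }\eps\text{-conditioned}.
\]
We write $\kappa=1/(1-\eps)$.

\section{The trivial simple update}

A \emph{weighted PEPS} has a tensor $\Gamma_a$ on every vertex and a positive definite diagonal matrix $\lambda_{ab}$ on every edge. Following Ref.~\cite{AA}, we regard it as a PEPS equipped with messages:
\begin{align}\label{eq:assoc}
  T_a=\Gamma_a\bigotimes_{b\in N_a}\lambda_{ab}^{1/2},\qquad
  m_{a\to b}=m_{b\to a}=\lambda_{ab}.
\end{align}
The RDMs of the SU method are then exactly those of Eq.~\eqref{eq:RDM}.

Fix an edge $ab$ with weight $\lambda$. Multiply $\Gamma_a$ by the weights of its other edges, and reshape the result into a matrix $A$ whose column index is the leg $ab$. Define $B$ from $\Gamma_b$ in the same way. For the messages~\eqref{eq:assoc}, the BP update reads
\begin{align}\label{eq:BP-A}
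  m_{a\to b}^T\;\leftarrow\;\lambda^{1/2}A^\dagger A\,\lambda^{1/2}.
\end{align}
The weighted PEPS is \emph{quasi-canonical} if $A^\dagger A$ and $B^\dagger B$ are positive multiples of $\Id$ for every edge. By Eq.~\eqref{eq:BP-A}, this holds exactly when the messages~\eqref{eq:assoc} are a BP fixed point. A \emph{quasi-canonical form} of a PEPS is a quasi-canonical weighted PEPS equivalent to it. We do not distinguish forms that differ only by scalar factors and unitary gauge transformations.

A trivial SU step on $ab$ computes the singular value decomposition
\begin{align}\label{eq:SVD}
  A\lambda B^T=A'\lambda'B'^T,\qquad A'^\dagger A'=B'^\dagger B'=\Id,
\end{align}
in which exactly the nonzero singular values are kept. The new weight is $\lambda'$. The new tensors $\Gamma'_a,\Gamma'_b$ are obtained from $A',B'$ by dividing out the weights of the other edges. The step does not change $\ket\psi$.

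\section{BP-SU equivalence and convergence}

Define
\begin{align}\label{eq:epsD}
  \eps_3=\frac45,\qquad \eps_4=\frac{8}{11},\qquad
  \eps_\Delta=\frac{2}{1+\sqrt{\Delta-1}}\quad(\Delta\ge5).
\end{align}
Our main result is the following.

\begin{theorem}\label{thm:main}
Consider PEPS on a graph of maximal degree at most $\Delta$, where $\Delta\ge3$, with arbitrary bond dimensions.
\begin{enumerate}
\item[(i)] Start the trivial SU from any weighted PEPS with $\ket\psi\ne0$, and start edge BP from the tensors and messages~\eqref{eq:assoc}. If both follow the same sequence of edges, their RDMs agree after every step.
\item[(ii)] Suppose that the PEPS is weakly $\eps$-conditioned with $\eps<\eps_\Delta$, or $\eps$-conditioned with $\eps<1/2$. Then it has exactly one BP fixed point and exactly one quasi-canonical form, and the two give the same RDMs. Parallel BP converges exponentially fast to this fixed point from any initial messages.
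\item[(iii)] Suppose that the PEPS is weakly $\eps$-conditioned with $\eps<\eps_\Delta$, or $\eps$-conditioned with $\eps\le1/4$. Start the trivial SU from any equivalent weighted PEPS and apply any sequence of sweeps. Then its RDMs and its normalized, ordered weights converge exponentially fast to those of the quasi-canonical form. In particular, BP and the trivial SU return the same RDMs.
\item[(iv)] For every $\eps\in(4/5,1)$, every $3$-regular or $4$-regular graph carries an $\eps$-injective PEPS with $D=2$ that has at least three BP fixed points and three quasi-canonical forms, with different RDMs. On this PEPS, parallel BP and the trivial SU can converge to different RDMs.
\end{enumerate}
\end{theorem}

Thus $4/5$ is the exact threshold for $\Delta=3$, for each of our three classes of PEPS. For $\eps$-injective PEPS and every $\Delta\ge3$, the uniqueness threshold lies between $1/2$ and $4/5$.

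Part (iv) is proved in Sec.~\ref{sec:examples}. The other parts rest on five lemmas, whose full proofs are in the appendices. The first compares single steps of the two algorithms. It extends the local-replacement argument of Ref.~\cite{AA} away from fixed points, and its part (b) is a precise form of the observation of Ref.~\cite{TF}.

\begin{lemma}\label{lem:step}
(a) Part (i) of Theorem~\ref{thm:main} holds. (b) Suppose that the two BP updates on an edge of a weighted PEPS are positive definite. Then the trivial SU step on that edge is the edge BP step followed by a gauge transformation.
\end{lemma}

The reason is that the SU step preserves the contraction of $T_a$ with $T_b$, while the new weight is the BP update computed from the new tensors. Next we choose a convenient gauge.

\begin{lemma}\label{lem:normal}
(a) A weakly $\eps$-conditioned PEPS is equivalent to one with tensors $T_a=S_a\bigotimes_{b\in N_a}\sigma_{ab}^{1/4}$. Here $\sigma_{ab}=\sigma_{ba}$ is a positive definite diagonal matrix of trace one, and $F_a=S_a^\dagger S_a$ satisfies $1\le\ev{v}{F_a}\le\kappa$ for all product unit vectors. If the PEPS is $\eps$-conditioned, we can take $\Id\le F_a\le\kappa\Id$.

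(b) For any PEPS, a positive definite BP fixed point yields a quasi-canonical form with the same RDMs. If there is no other BP fixed point, there is no other quasi-canonical form.
\end{lemma}

In this gauge we replace each message $m$ by the density matrix $\mu\propto\sigma^{1/4}m\sigma^{1/4}$. Fix a vertex, number its legs $1,\dots,k$, and write $F$ for its operator and $\mu_1,\dots,\mu_k$ for the incoming messages. By Eq.~\eqref{eq:BP}, the outgoing message on leg $i$ is
\begin{align}\label{eq:red}
  \mu_i'=\frac{\sigma_i^{1/2}\Phi_i^T\sigma_i^{1/2}}{z_i},\qquad
  \Phi_i=\Phi_i(\mu)=\Tr_{\ne i}\Big[F\bigotimes_{j\ne i}\mu_j\Big],\qquad
  z_i=\Tr(\sigma_i\Phi_i).
\end{align}
Every $\mu_j$ is a mixture of pure states, so $\Id\le\Phi_i\le\kappa\Id$ and $1\le z_i\le\kappa$. After one parallel iteration or one sweep, the messages therefore lie in the compact convex set
\[
  \mcK=\big\{\mu:\ \Tr\mu_{a\to b}=1,\ \
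  \sigma_{ab}/\kappa\le\mu_{a\to b}\le\kappa\sigma_{ab}
  \ \text{ for all directed edges}\big\},
\]
and they stay there. In particular, every fixed point lies in $\mcK$. Let $\mcB$ be the parallel BP map. As in Ref.~\cite{Midha}, Brouwer's theorem gives a fixed point $p\in\mcK$ of $\mcB$.

For the bounds that depend on $\Delta$ we use Hilbert's projective metric on positive definite matrices~\cite{Birkhoff,Reeb},
\begin{align}\label{eq:dH}
  d_H(\mu,\nu)=\max_{w,w'\ne0}\log
  \frac{\ev{w}{\nu}\,\ev{w'}{\mu}}{\ev{w}{\mu}\,\ev{w'}{\nu}} .
\end{align}

\begin{lemma}\label{lem:Hilbert}
Let $h(\kappa)=(\kappa-1)/(\kappa+1)$ for $\kappa\le3$, and $h(\kappa)=\sqrt{(\kappa-1)/8}$ for $\kappa\ge3$. In a weakly $\eps$-conditioned PEPS, let $\mu_j,\nu_j$ be positive definite incoming messages with $d_H(\mu_j,\nu_j)\le r$ for all $j\ne i$. Then
\[
  d_H(\mu_i',\nu_i')\le h(\kappa)\sqrt{\Delta-1}\;r .
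\]
\end{lemma}

Applying Birkhoff's contraction theorem~\cite{Birkhoff} to one leg at a time would give a factor $\Delta-1$. We move all incoming messages together instead. Their changes then act as independent random variables, whose variances add.

To remove the dependence on $\Delta$ altogether, we measure all the outputs of a vertex together, in a Euclidean norm. For $M>0$ and Hermitian $X$, let
\[
  \norm{X}_M^2=\Tr\big(XM^{1/2}XM^{1/2}\big).
\]
For a family $u$ of Hermitian matrices on the directed edges, let $\norm{u}_*^2=\sum_{a\to b}\norm{u_{a\to b}}^2_{\sigma_{ab}^{-1}}$.

\begin{lemma}\label{lem:parallel}
Let the PEPS be $\eps$-conditioned with $\eps<1/2$, and put $q=(\kappa-1)\sqrt{\kappa/2}<1$. Then $\norm{\mcB^t(\mu)-p}_*\le\kappa q^t\norm{\mu-p}_*$ for all $\mu\in\mcK$ and $t\ge0$.
\end{lemma}

The idea is that the influence of leg $j$ on leg $i$ comes mainly from a two-body component of $F$. These components are mutually orthogonal, so the sum of their squares is bounded in terms of $\kappa$ alone. This argument is not enough for a sweep, where every output of a vertex is computed from a different mixture of old and new messages. We treat that case separately.

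\begin{lemma}\label{lem:sweep}
Let the PEPS be $\eps$-conditioned with $\eps\le1/4$. If a sweep of edge BP takes $\mu\in\mcK$ to $\nu$, then $\norm{\nu-p}_*^2\le\frac35\norm{\mu-p}_*^2$.
\end{lemma}

At a vertex whose inputs have a small total error, we expand around $p$. At the other vertices we use a telescoping bound on the variance of $F$ as its legs are contracted one by one.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(iii)]
Part (i) is Lemma~\ref{lem:step}(a). For the other parts, work in the gauge of Lemma~\ref{lem:normal}(a).

Suppose first that the PEPS is weakly $\eps$-conditioned with $\eps<\eps_\Delta$. Then $q_\Delta=h(\kappa)\sqrt{\Delta-1}<1$. Indeed, for $\Delta=3$ and $\Delta=4$ the hypothesis reads $\kappa<5$ and $\kappa<11/3$. For $\Delta\ge5$ it gives $\kappa<3$ and $h(\kappa)=\eps/(2-\eps)<1/\sqrt{\Delta-1}$. By Eq.~\eqref{eq:red}, after one iteration or one sweep every message is within $d_H$-distance $2\log\kappa$ of the corresponding message of $p$. If all messages are within distance $r$ of $p$, Lemma~\ref{lem:Hilbert} puts an updated message within distance $q_\Delta r$. After $t$ further iterations or sweeps, all distances are therefore at most $2q_\Delta^t\log\kappa$.

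For $\eps$-conditioned PEPS, Lemma~\ref{lem:parallel} gives exponential convergence of parallel BP when $\eps<1/2$, and Lemma~\ref{lem:sweep} gives it for edge BP when $\eps\le1/4$. In all cases parallel BP converges to $p$ from every starting point, so $p$ is the only fixed point. Lemma~\ref{lem:normal}(b) completes the proof of (ii).

In a weakly $\eps$-conditioned PEPS all BP updates are positive definite, in any gauge. By Lemma~\ref{lem:step}(b), the trivial SU is therefore edge BP up to a gauge transformation at each time. Its RDMs are gauge invariant. So are its squared weights, up to normalization, since they are the eigenvalues of $m_{a\to b}^Tm_{b\to a}$. The RDMs and the normalized, ordered weights are Lipschitz functions of the messages near the positive definite point $p$, which proves (iii).
\end{proof}

\section{Examples}
\label{sec:examples}

We first show that the constant $4/5$ cannot be increased.

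\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Let $k\in\{3,4\}$ be the degree and let $\gamma=\kappa-1>4$. Put on every vertex the tensor
\[
  T=\kappa^{-1/2}\sum_{x\in\{0,1\}^k}\sqrt{f(x)}\,\ket{x}\bra{x},
\]
where $f(x)=\kappa$ if all bits of $x$ are equal, and $f(x)=1$ otherwise. This PEPS is $\eps$-injective. Suppose that all messages equal $\frac12\mathrm{diag}(1+y,1-y)$. The updated messages are diagonal, with entries proportional to $1+\gamma\big(\frac{1\pm y}{2}\big)^{k-1}$. They have the same form, with a parameter $y'$ that is an increasing function of $y\in[-1,1]$. Explicitly,
\[
  y'-y=\frac{y\,(\gamma-4-\gamma y^2)}{4+\gamma+\gamma y^2}\quad(k=3),
  \qquad
  y'-y=\frac{2y\,(\gamma-4-\gamma y^2)}{8+\gamma+3\gamma y^2}\quad(k=4).
\]
Hence $y=0$ and $y=\pm y_*$, where $y_*=\sqrt{1-4/\gamma}$, are positive definite fixed points. In the one-site RDM, the probabilities of $0\cdots0$ and $1\cdots1$ have the ratio $\big(\frac{1+y}{1-y}\big)^k$, so the three RDMs differ. Lemma~\ref{lem:normal}(b) gives three quasi-canonical forms with these RDMs.

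By part (i), the trivial SU started from any of these forms keeps its RDMs forever. In particular, from $\Gamma_a=T$ and $\lambda=\Id$ it returns the RDMs of $y=0$. Parallel BP started from any $y\in(0,1]$ converges monotonically to $y_*$.
\end{proof}

On a bipartite graph the same example shows that parallel BP need not converge. If the messages leaving one sublattice have $y=y_*$ and the others have $y=-y_*$, the two values are exchanged at every iteration.

Our second example illustrates the weak hypothesis. Ref.~\cite{Midha} shows that Gaussian random tensors are $\eps$-injective once $d$ is at least of order $\eps^{-2}D^\Delta$, up to a logarithmic term, and injectivity is impossible at a vertex of degree $\Delta$ if $d<D^\Delta$. For the convergence of the two algorithms, much smaller $d$ is enough.

\begin{corollary}
Let $G$ have $n$ vertices and maximal degree at most $\Delta\ge3$, and let all tensor entries be independent standard complex Gaussians. If $0<\eta<1$ and
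\[
  d\ge64\Delta\big[2\Delta D\log(1+8\Delta)+\log(2n/\eta)\big],
\]
then the conclusions of Theorem~\ref{thm:main}(ii) and (iii) hold with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
We use a standard net argument. Let $H=T_a^\dagger T_a/d-\Id$, and let $\omega$ be the maximum of $|\ev{v}{H}|$ over product unit vectors. The unit sphere of $\mathbb{C}^D$ has a $\frac{1}{4\Delta}$-net of at most $(1+8\Delta)^{2D}$ points. Replacing one factor of $v$ by the nearest net point changes its projector by a Hermitian matrix of trace norm at most $\frac1{2\Delta}$. By the spectral decomposition of that matrix, $\ev{v}{H}$ changes by at most $\omega/(2\Delta)$. Hence $\omega$ is at most twice the maximum over products of net points.

For a fixed unit vector, $\norm{T_av}^2$ is a sum of $d$ independent exponential variables of mean one. The Chernoff bound gives $\Pr(|\ev{v}{H}|>\theta)\le2e^{-d\theta^2/4}$ for $0<\theta\le1$. Take $\theta=1/(4\sqrt\Delta)$. By a union bound, with probability at least $1-\eta$ we have $\omega\le1/(2\sqrt\Delta)$ at all vertices. The PEPS is then weakly $\eps$-conditioned with $\eps=2/(1+2\sqrt\Delta)<\eps_\Delta$.
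\end{proof}

\section{Discussion}

For well-conditioned PEPS, the correspondence between fixed points found in Ref.~\cite{AA} becomes an equality between the outputs of the two algorithms, whatever their initial data. The range of $\eps$ in which this holds contains an interval that is independent of the graph and of the bond dimension, and for degree three we located its endpoint.

The product operator $P_a$ in Eq.~\eqref{eq:cond} is useful because the weights met in simulations often decay quickly. In an $\eps$-injective PEPS the fixed-point messages have condition number at most $\kappa$, and then so do the weights. No gauge can therefore make a PEPS with quickly decaying weights $\eps$-injective with small $\eps$. In contrast, the matrices $\sigma_{ab}$ of Lemma~\ref{lem:normal} are arbitrary.

Several questions remain open. We have not treated the endpoint $\eps=4/5$, or found the exact threshold for any $\Delta\ge4$. On the square lattice the remaining window is $[8/11,4/5]$. For large degrees, we do not know whether the trivial SU converges in the whole range $\eps<1/2$. Finally, our results concern the value that the algorithms return, and not its distance from the exact RDMs. Bounds on the corrections to BP are known for much smaller $\eps$~\cite{Midha}, and it would be interesting to see whether the decomposition of Appendix~\ref{sec:free} improves them.

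\appendix

\section{Proofs of Lemmas~\ref{lem:step}, \ref{lem:normal} and \ref{lem:Hilbert}}

\subsection{Proof of Lemma~\ref{lem:step}}

We use the identification~\eqref{eq:assoc}, and do not normalize messages or weights. A trivial SU step on $ab$ changes only $T_a$, $T_b$ and the two messages on $ab$. It has two properties. First, by Eq.~\eqref{eq:SVD} and the invertibility of the other weights, it preserves the contraction of $T_a$ with $T_b$. Second, by Eq.~\eqref{eq:BP-A} and $A'^\dagger A'=B'^\dagger B'=\Id$, the new messages $\lambda'$ are the BP updates computed from the new tensors.

(a) We use the unwrapped network, a standard device in the analysis of BP~\cite{Weiss}. Lift the tensors and messages to the universal covering tree of each component of $G$, and define $R_\tau$ by Eq.~\eqref{eq:RDM} for every finite subtree $\tau$. We show by induction that the two algorithms have the same $R_\tau$ for all $\tau$. This holds at the start.

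Consider a step on $ab$. Form $\tau^+$ from $\tau$ by adding the outer endpoint of every copy of $ab$ that leaves $\tau$. The copies of $ab$ form a matching, so none of them leaves $\tau^+$. Thus $R_{\tau^+}$ does not involve the messages on $ab$, and it involves $T_a$ and $T_b$ only through their contraction. It is therefore unchanged by the step, in either algorithm. After the step, in either algorithm, the messages on $ab$ are the BP updates of the current tensors. Substituting Eq.~\eqref{eq:BP} for them in $R_\tau$ gives
\[
  R_\tau^{\rm new}=\Tr_{\tau^+\setminus\tau}R_{\tau^+}^{\rm new}
  =\Tr_{\tau^+\setminus\tau}R_{\tau^+}^{\rm old},
\]
where the trace is over the physical legs of the added vertices. This completes the induction.

When $\tau$ is a vertex or an edge, $T_\tau\ne0$ in the SU network, because $\ket\psi\ne0$. The weights are positive definite, so $R_\tau\ne0$. Hence the RDMs are well defined and equal.

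(b) By Eq.~\eqref{eq:BP-A}, $A$ and $B$ have full column rank. Then
\[
  (A\lambda^{1/2})(B\lambda^{1/2})^T=(A'\lambda'^{1/2})(B'\lambda'^{1/2})^T
\]
are two rank factorizations of one matrix. So there is an invertible $g$ with $A'\lambda'^{1/2}=A\lambda^{1/2}g$ and $B'\lambda'^{1/2}=B\lambda^{1/2}(g^{-1})^T$. This says that $T_a'=T_ag$ and $T_b'=T_b(g^{-1})^T$. The claim now follows from the second property above and the covariance~\eqref{eq:gauge}. \qed

\subsection{Proof of Lemma~\ref{lem:normal}}

(a) Put $S_a=\sqrt\kappa\,T_aP_a^{-1/2}$. Since $P_a^{-1/2}$ maps product vectors to product vectors, Eq.~\eqref{eq:cond} gives the stated bounds on $S_a^\dagger S_a$. Up to scalars, the edge $ab$ now joins $S_a$ and $S_b$ through the invertible matrix $P_{ab}^{1/2}(P_{ba}^{1/2})^T$. Write its singular value decomposition as
\[
  P_{ab}^{1/2}(P_{ba}^{1/2})^T=(cU\sigma^{1/4})(W\sigma^{1/4})^T,
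\]
with $U,W$ unitary, $c>0$ and $\Tr\sigma=1$. The two factorizations differ by a gauge transformation. Drop $c$ and absorb $U$ and $W$ into $S_a$ and $S_b$. This preserves the bounds.

(b) The construction is that of Ref.~\cite{TF}. On each edge write $m=m_{a\to b}$ and $m'=m_{b\to a}$, and diagonalize $m'^{1/2}m^Tm'^{1/2}=W\lambda^2W^\dagger$. By Eq.~\eqref{eq:gauge}, the gauge transformation $g=m'^{1/2}W\lambda^{-1/2}$ takes both messages to $\lambda$. Equation~\eqref{eq:assoc} then defines a quasi-canonical form with the same RDMs.

Now suppose that the fixed point is unique, and take two quasi-canonical forms. On a given edge, let $\lambda,\tilde\lambda$ be their weights and let $g$ be the gauge transformation between them. Both families of weights are fixed points, so
\[
  g^\dagger\lambda g=c_1\tilde\lambda,\qquad
  g^{-1}\lambda(g^{-1})^\dagger=c_2\tilde\lambda
\]
for some $c_1,c_2>0$. Multiplying $g$ by a scalar only rescales the tensors, so we may assume $c_1=c_2$. Then $Q=gg^\dagger$ satisfies $Q\lambda Q=\lambda$, that is, $(\lambda^{1/2}Q\lambda^{1/2})^2=\lambda^2$. Positive square roots are unique, so $Q=\Id$ and $g$ is unitary. \qed

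\subsection{Proof of Lemma~\ref{lem:Hilbert}}

We begin with a scalar inequality. For a real random variable $X$ on a finite probability space, and functions $f,f'$ with values in $[1,\kappa]$,
\begin{align}\label{eq:tilt}
  \frac{\EE[fX]}{\EE f}-\frac{\EE[f'X]}{\EE f'}\le2h(\kappa)\sqrt{\Var X}.
\end{align}
To prove it, assume $\EE X=0$ and put $\gamma=\kappa-1$. Let $x_+\ge0\ge x_-$ be the maximum and the minimum of $\EE[fX]/\EE f$ over all such $f$. The maximum of $\EE[f(X-x_+)]$ is zero, and it is attained at $f=1+\gamma\mathbf 1_{X>x_+}$. So this function attains $x_+$. Likewise, $1+\gamma\mathbf 1_{X<x_-}$ attains $x_-$. The two events are disjoint. If $\alpha,\beta$ are their probabilities, then
\[
  x_+-x_-=\EE\Big[X\Big(\frac{\gamma\mathbf 1_{X>x_+}}{1+\gamma\alpha}
  -\frac{\gamma\mathbf 1_{X<x_-}}{1+\gamma\beta}\Big)\Big]
  \le\sqrt{\Var X}\,\sqrt{\phi(\alpha)+\phi(\beta)},\qquad
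  \phi(\alpha)=\frac{\gamma^2\alpha}{(1+\gamma\alpha)^2}.
\]
Since $(1+\gamma\alpha)^2\ge4\gamma\alpha$, we always have $\phi(\alpha)+\phi(\beta)\le\gamma/2$. This is Eq.~\eqref{eq:tilt} for $\kappa\ge3$. For $\gamma\le2$ we use
\[
  \phi'(\alpha)=\frac{\gamma^2(1-\gamma\alpha)}{(1+\gamma\alpha)^3},\qquad
  \phi''(\alpha)=\frac{2\gamma^3(\gamma\alpha-2)}{(1+\gamma\alpha)^4}.
\]
Thus $\phi$ is concave on $[0,1]$ and nondecreasing on $[0,1/2]$. As $\alpha+\beta\le1$, we get $\phi(\alpha)+\phi(\beta)\le2\phi(1/2)=4\gamma^2/(\gamma+2)^2$. This is Eq.~\eqref{eq:tilt} for $\kappa\le3$.

We turn to the messages. For each $j\ne i$, let $e^{\xi_j(x)}$ be the eigenvalues of $\mu_j^{-1/2}\nu_j\mu_j^{-1/2}$. Let $v_{jx}$ be the images under $\mu_j^{1/2}$ of a corresponding orthonormal eigenbasis. Then
\[
  \mu_j(\theta)=\sum_xe^{\theta\xi_j(x)}\ket{v_{jx}}\bra{v_{jx}}
\]
runs from $\mu_j$ at $\theta=0$ to $\nu_j$ at $\theta=1$, and $\max\xi_j-\min\xi_j=d_H(\mu_j,\nu_j)\le r$. For a unit vector $w$ on leg $i$,
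\[
  \ev{w}{\Phi_i(\mu(\theta))}
  =\sum_{(x_j)_{j\ne i}}f_w(x)\prod_{j\ne i}\norm{v_{jx_j}}^2e^{\theta\xi_j(x_j)} .
\]
Here $f_w(x)$ is the expectation of $F$ in the normalized product vector $w\otimes\bigotimes_jv_{jx_j}$, so $f_w(x)\in[1,\kappa]$.

Let $\EE_\theta$ refer to independent variables $x_j$ with probabilities proportional to $\norm{v_{jx_j}}^2e^{\theta\xi_j(x_j)}$, and put $X=\sum_{j\ne i}\xi_j(x_j)$. Then
\[
  \frac{d}{d\theta}\log\ev{w}{\Phi_i(\mu(\theta))}=\frac{\EE_\theta[f_wX]}{\EE_\theta f_w}.
\]
The variable $X$ is a sum of at most $\Delta-1$ independent terms, each confined to an interval of length $r$. Hence $\Var X\le(\Delta-1)r^2/4$. Apply Eq.~\eqref{eq:tilt} to $f_w$ and $f_{w'}$, integrate over $\theta\in[0,1]$, and maximize over $w,w'$. This gives $d_H(\Phi_i(\mu),\Phi_i(\nu))\le h(\kappa)\sqrt{\Delta-1}\,r$. The remaining operations in Eq.~\eqref{eq:red} are a transposition, a congruence and a rescaling, and they preserve $d_H$. \qed

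\section{Proofs of Lemmas~\ref{lem:parallel} and \ref{lem:sweep}}
\label{sec:free}

In this appendix $\Id\le F\le\kappa\Id$, and $s=(\kappa-1)/2$.

\subsection{An orthogonal decomposition}

The norm $\norm{\cdot}_M$ comes from the inner product $\Tr(XM^{1/2}YM^{1/2})$ on Hermitian matrices. Its dual $\norm{\cdot}_{M^{-1}}$ defines one of the quantum $\chi^2$-divergences of Ref.~\cite{Temme}. We need three standard facts.
\begin{enumerate}
\item[(N1)] If $0<M\le cM'$, then $\norm{X}_M^2\le c\norm{X}_{M'}^2$ and $\norm{X}_{M'^{-1}}^2\le c\norm{X}^2_{M^{-1}}$. Indeed, the square root is operator monotone, and the two factors $M^{1/2}$ can be replaced one at a time. The second inequality follows from $M'^{-1}\le cM^{-1}$.
\item[(N2)] $|\Tr(uX)|\le\norm{u}_{M^{-1}}\norm{X}_M$, by the Cauchy--Schwarz inequality for $M^{-1/4}uM^{-1/4}$ and $M^{1/4}XM^{1/4}$.
\item[(N3)] For a density matrix $\mu>0$, $\norm{X}_\mu^2\le\Tr(\mu X^2)\le\norm{X}_\infty^2$, again by Cauchy--Schwarz.
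\end{enumerate}
For a density matrix $\mu>0$, the identity is a unit vector, and its orthogonal complement is $\{X:\Tr\mu X=0\}$. We write $\sd_\mu(X)=\min_c\norm{X-c\Id}_\mu$ for the norm of the component of $X$ in this complement.

For a product state $\mu_1\otimes\dots\otimes\mu_k$, the inner product is the tensor product of the single-leg inner products. Splitting each leg as above gives an orthogonal decomposition $F=\sum_{S\subseteq\{1,\dots,k\}}F_S$, the operator version of the Efron--Stein decomposition~\cite{ES}. The term $F_S$ is the identity outside $S$, and we regard it as an operator on $S$. It satisfies $\Tr_j(F_S\mu_j)=0$ for $j\in S$. Applying (N3) to $F-\frac{\kappa+1}2\Id$ gives
\begin{align}\label{eq:Bessel}
  \sum_{S\ne\emptyset}\norm{F_S}^2=\sd(F)^2\le s^2 .
\end{align}
Norms without a subscript refer to the product state that defines the decomposition. The same bound holds for every operator between $\Id$ and $\kappa\Id$, on any set of legs. Finally, if $u_j$ is traceless, the contraction $X\mapsto\Tr_j(Xu_j)$ annihilates the components with $j\notin S$. By (N2), it is a linear map of norm at most $\norm{u_j}_{\mu_j^{-1}}$.

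\subsection{Proof of Lemma~\ref{lem:parallel}}

Here $\kappa<2$, so $s<1/2$ and $q=\sqrt{2\kappa}\,s<1$. Fix $\mu\in\mcK$ and a vertex. Vary its incoming messages in traceless Hermitian directions $u_j$, and let $u_i'$ be the resulting derivative of $\mu_i'$. We claim that
\begin{align}\label{eq:Jac}
  \sum_i\norm{u_i'}^2_{\mu_i'^{-1}}\le q^2L^2,\qquad\text{where }
  L^2=\sum_j\norm{u_j}^2_{\mu_j^{-1}} .
\end{align}

Decompose $F$ with respect to $\bigotimes_j\mu_j$. Put $Z=F_\emptyset\ge1$, $W_1=\sum_i\norm{F_{\{i\}}}^2$ and $W_2=\sum_{i<j}\norm{F_{\{i,j\}}}^2$. Then $\Phi_i=Z\Id+F_{\{i\}}$, and the derivative of $\Phi_i$ is $c_i\Id+Y_i$, where
\[
  c_i=\sum_{j\ne i}\Tr(F_{\{j\}}u_j),\qquad
  Y_i=\sum_{j\ne i}\Tr_j(F_{\{i,j\}}u_j).
\]
By Cauchy--Schwarz, $|c_i|\le\sqrt{W_1}\,L$ and $\sum_i\norm{Y_i}_{\mu_i}^2\le2W_2L^2$. Subtracting $(c_i/Z)\Phi_i$ from the derivative leaves $\tilde Y_i=Y_i-(c_i/Z)F_{\{i\}}$, and
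\begin{align}\label{eq:Ytilde}
  \Big(\sum_i\norm{\tilde Y_i}_{\mu_i}^2\Big)^{1/2}
  \le\big(\sqrt{2W_2}+W_1\big)L\le\sqrt2\,sL .
\end{align}
For the last step we may assume $s>0$. Then Eq.~\eqref{eq:Bessel} and $\sqrt2\,s\le1$ give
\[
  \sqrt{2W_2}\le\sqrt{2(s^2-W_1)}\le\sqrt2\,s-\frac{W_1}{\sqrt2\,s}\le\sqrt2\,s-W_1 .
\]

By Eq.~\eqref{eq:red}, $u_i'$ differs from $\tilde u_i=\sigma_i^{1/2}\tilde Y_i^T\sigma_i^{1/2}/z_i$ by a multiple of $\mu_i'$. In the $\mu_i'^{-1}$ inner product, $u_i'$ is orthogonal to $\mu_i'$, because their inner product is $\Tr u_i'=0$. Therefore
\[
  \norm{u_i'}^2_{\mu_i'^{-1}}\le\norm{\tilde u_i}^2_{\mu_i'^{-1}}
  \le z_i\norm{\tilde u_i}^2_{\sigma_i^{-1}}
  =\frac{1}{z_i}\norm{\tilde Y_i}^2_{\sigma_i}
  \le\kappa\norm{\tilde Y_i}^2_{\mu_i}.
\]
We used (N1) with $\sigma_i\le z_i\mu_i'$ and with $\sigma_i\le\kappa\mu_i$. We also used $z_i\ge1$, and the fact that transposition preserves $\norm{\cdot}_{\sigma_i}$, since $\sigma_i$ is diagonal. Together with Eq.~\eqref{eq:Ytilde}, this proves Eq.~\eqref{eq:Jac}.

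Every directed edge is an input of one vertex and an output of one vertex. Summing Eq.~\eqref{eq:Jac} over the vertices shows that the derivative of $\mcB$ contracts the $\mu$-dependent norm $\big(\sum_{a\to b}\norm{u_{a\to b}}^2_{\mu_{a\to b}^{-1}}\big)^{1/2}$ by a factor $q$. By (N1), on $\mcK$ this norm is within a factor $\sqrt\kappa$ of $\norm{u}_*$. Since $\mcB$ preserves $\mcK$, the chain rule shows that the derivative of $\mcB^t$ has norm at most $\kappa q^t$ with respect to $\norm{\cdot}_*$. Integrating along the segment from $p$ to $\mu$, which lies in $\mcK$, proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sweep}}

Here $\kappa\le4/3$ and $s\le1/6$. Fix a vertex, and number its legs in the order in which the sweep visits them. On leg $j$, let $\mu_j$ and $\nu_j$ be the incoming messages before and after the sweep, and let $p_j$ be the incoming fixed-point message. The outgoing message on leg $i$ is computed once, from
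\[
  \Psi_i=\Tr_{\ne i}\Big[F\bigotimes_{j<i}\nu_j\bigotimes_{j>i}\mu_j\Big].
\]
Put $\bar\Phi_i=\Phi_i(p)$, $z_i=\Tr(\sigma_i\Psi_i)$ and $\bar z_i=\Tr(\sigma_i\bar\Phi_i)$. Let $o_i$ be the distance, in the $\sigma_i^{-1}$ norm, between this outgoing message and its fixed-point value. By Eq.~\eqref{eq:red},
\begin{align}\label{eq:oi}
  o_i=\norm{\Psi_i/z_i-\bar\Phi_i/\bar z_i}_{\sigma_i}
  =\sd_{\sigma_i}\big(\Psi_i/z_i-\bar\Phi_i/\bar z_i\big),
\end{align}
since the operator has mean zero in $\sigma_i$. Define the input error
\[
  U=\kappa\sum_j\Big(\norm{\mu_j-p_j}^2_{\sigma_j^{-1}}+\norm{\nu_j-p_j}^2_{\sigma_j^{-1}}\Big).
\]
We will show that
\begin{align}\label{eq:local}
  \Big(\sum_io_i^2\Big)^{1/2}\le(1+\sqrt3)\,s\sqrt{\kappa U}.
\end{align}
By (N1), for $\rho\in\{\mu_j,\nu_j,p_j\}$ we have $\sd_{\sigma_j}\le\sqrt\kappa\,\sd_\rho$ and $\norm{\cdot}^2_{\rho^{-1}}\le\kappa\norm{\cdot}^2_{\sigma_j^{-1}}$. By Eq.~\eqref{eq:Bessel}, we also have
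\begin{align}\label{eq:W1}
  \sum_i\sd_{p_i}(\bar\Phi_i)^2\le s^2 .
\end{align}

\paragraph*{The case $U\le1$.}
Decompose $F$ with respect to $\bigotimes_jp_j$. Let $\delta_j$ be the larger of $\norm{\mu_j-p_j}^2_{p_j^{-1}}$ and $\norm{\nu_j-p_j}^2_{p_j^{-1}}$, and put $\delta_R=\prod_{j\in R}\delta_j$. Then $\sum_j\delta_j\le U$, so $\sum_{|R|=r}\delta_R\le U^r/r!$.

In $\Psi_i$, write each input as $p_j$ plus a traceless matrix, and expand the product. The term in which the traceless matrix is chosen on a set $R$ involves only $F_R$, which contributes a multiple of $\Id$, and $F_{R\cup\{i\}}$. The term $R=\emptyset$ is $\bar\Phi_i$. Hence
\[
  \sd_{p_i}(\Psi_i-\bar\Phi_i)^2
  \le\Big(\sum_{\emptyset\ne R\not\ni i}\norm{F_{R\cup\{i\}}}\sqrt{\delta_R}\Big)^2
  \le\Big(\sum_{\emptyset\ne R\not\ni i}\frac{\norm{F_{R\cup\{i\}}}^2}{|R|+1}\Big)
  \Big(\sum_{r\ge1}\frac{(r+1)U^r}{r!}\Big).
\]
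For $U\le1$ the last factor is at most $(2e-1)U$. When we sum over $i$, each set $S=R\cup\{i\}$ occurs $|S|$ times. Equation~\eqref{eq:Bessel} therefore gives
\begin{align}\label{eq:small}
  \sum_i\sd_{p_i}(\Psi_i-\bar\Phi_i)^2\le(2e-1)s^2U .
\end{align}
Apply the same expansion to $H=\Tr_i(F\sigma_i)$, which also lies between $\Id$ and $\kappa\Id$. It gives
\begin{align}\label{eq:z}
  |z_i-\bar z_i|\le\sum_{R\ne\emptyset}\norm{H_R}\sqrt{\delta_R}
  \le s\sqrt{e^U-1}\le s\sqrt{(e-1)U}.
\end{align}
Since $z_i,\bar z_i\ge1$, Eq.~\eqref{eq:oi} implies
\[
  o_i\le\sqrt\kappa\,\big[\sd_{p_i}(\Psi_i-\bar\Phi_i)+|z_i-\bar z_i|\sd_{p_i}(\bar\Phi_i)\big].
\]
By Eqs.~\eqref{eq:W1}--\eqref{eq:z}, we obtain Eq.~\eqref{eq:local} with the smaller constant $\sqrt{2e-1}+s\sqrt{e-1}<2.33$ in place of $1+\sqrt3$.

\paragraph*{The case $U\ge1$.}
Let $H_0=F$ and $H_i=\Tr_i(H_{i-1}\nu_i)$. The operator $H_i$ acts on the legs $i+1,\dots,k$ and lies between $\Id$ and $\kappa\Id$. Let $V_i=\sd(H_i)^2$, taken with respect to $\mu_{i+1}\otimes\dots\otimes\mu_k$. Then $0\le V_i\le s^2$.

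Decompose $H_{i-1}$ with respect to the two factors $\mu_i$ and $\mu_{i+1}\otimes\dots\otimes\mu_k$:
\[
  H_{i-1}=c\,\Id+X\otimes\Id+\Id\otimes Y+C,\qquad
  V_{i-1}=\norm{X}^2+\norm{Y}^2+\norm{C}^2 .
\]
For $i=k$ we have $Y=C=0$. Contracting the second factor with its reference state gives $\Psi_i=c\,\Id+X$, so $\sd_{\mu_i}(\Psi_i)=\norm{X}$. Contracting the first factor with $\nu_i$ shows that $H_i$ equals $Y+\Tr_i[C(\nu_i-\mu_i)]$, up to a multiple of $\Id$. With $\beta_i=\norm{\nu_i-\mu_i}_{\mu_i^{-1}}$, it follows that
\[
  V_i\le\big(\norm{Y}+\beta_i\norm{C}\big)^2
  \le(1+\beta_i^2)\big(\norm{Y}^2+\norm{C}^2\big)
  \le V_{i-1}-\sd_{\mu_i}(\Psi_i)^2+\beta_i^2s^2 .
\]
The triangle inequality gives $\sum_i\beta_i^2\le2U$. Summing over $i$, the $V_i$ telescope, and
\[
  \sum_i\sd_{\mu_i}(\Psi_i)^2\le s^2(1+2U).
\]
By Eq.~\eqref{eq:oi}, $o_i\le\sqrt\kappa\,[\sd_{\mu_i}(\Psi_i)+\sd_{p_i}(\bar\Phi_i)]$. Together with Eq.~\eqref{eq:W1}, this gives $(\sum_io_i^2)^{1/2}\le s\sqrt\kappa\,(\sqrt{1+2U}+1)$. For $U\ge1$, Eq.~\eqref{eq:local} follows.

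\paragraph*{Summing over the vertices.}
Square Eq.~\eqref{eq:local} and sum over all vertices. Every directed edge occurs once as an input and once as an output. Since $(1+\sqrt3)^2\kappa^2s^2\le\frac{4}{81}(1+\sqrt3)^2<\frac38$, we obtain
\[
  \norm{\nu-p}_*^2\le\frac38\big(\norm{\mu-p}_*^2+\norm{\nu-p}_*^2\big),
\]
and therefore $\norm{\nu-p}_*^2\le\frac35\norm{\mu-p}_*^2$. \qed

\begin{thebibliography}{99}

\bibitem{Pearl} J.~Pearl, \emph{Probabilistic Reasoning in Intelligent Systems} (Morgan Kaufmann, 1988).

\bibitem{Jiang} H.~C.~Jiang, Z.~Y.~Weng, and T.~Xiang, Phys. Rev. Lett. \textbf{101}, 090603 (2008).

\bibitem{Kalis} H.~Kalis, D.~Klagges, R.~Or\'us, and K.~P.~Schmidt, Phys. Rev. A \textbf{86}, 022317 (2012).

\bibitem{Ran} S.-J.~Ran, W.~Li, B.~Xi, Z.~Zhang, and G.~Su, Phys. Rev. B \textbf{86}, 134429 (2012).

\bibitem{Eagle} J.~Tindall, M.~Fishman, E.~M.~Stoudenmire, and D.~Sels, PRX Quantum \textbf{5}, 010308 (2024).

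\bibitem{Review} J.~Tindall \emph{et al.}, \emph{Belief propagation for tensor networks: a free energy perspective}, arXiv:2612.13693 (2026).

\bibitem{AA} R.~Alkabetz and I.~Arad, \emph{Tensor networks contraction and the belief propagation algorithm}, Phys. Rev. Research \textbf{3}, 023073 (2021), arXiv:2008.04433.

\bibitem{TF} J.~Tindall and M.~Fishman, \emph{Gauging tensor networks with belief propagation}, SciPost Phys. \textbf{15}, 222 (2023), arXiv:2306.17837.

\bibitem{PG} N.~Pancotti and J.~Gray, \emph{One-step replica symmetry breaking in the language of tensor networks}, arXiv:2306.15004 (2023).

\bibitem{Midha} S.~Midha, Y.~F.~Zhang, D.~Malz, D.~A.~Abanin, and S.~Gopalakrishnan, \emph{Algorithmic locality of quantum tensor network belief propagation}, arXiv:2604.21919 (2026).

\bibitem{Ihler} A.~T.~Ihler, J.~W.~Fisher III, and A.~S.~Willsky, J. Mach. Learn. Res. \textbf{6}, 905 (2005).

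\bibitem{MK} J.~M.~Mooij and H.~J.~Kappen, IEEE Trans. Inf. Theory \textbf{53}, 4422 (2007).

\bibitem{Birkhoff} G.~Birkhoff, Trans. Amer. Math. Soc. \textbf{85}, 219 (1957).

\bibitem{Reeb} D.~Reeb, M.~J.~Kastoryano, and M.~M.~Wolf, J. Math. Phys. \textbf{52}, 082201 (2011).

\bibitem{Weiss} Y.~Weiss, Neural Comput. \textbf{12}, 1 (2000).

\bibitem{Temme} K.~Temme, M.~J.~Kastoryano, M.~B.~Ruskai, M.~M.~Wolf, and F.~Verstraete, J. Math. Phys. \textbf{51}, 122201 (2010).

\bibitem{ES} B.~Efron and C.~Stein, Ann. Statist. \textbf{9}, 586 (1981).

\end{thebibliography}

\end{document}
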